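\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\maximize}{maximize}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\calM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\mA}{\mathsf A}
\newcommand{\mB}{\mathsf B}
\newcommand{\mC}{\mathsf C}
\newcommand{\mO}{\mathsf O}
\newcommand{\mF}{\mathsf F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Safe Stationary Policies Are as Hard to Find\\ as Brouwer Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

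\begin{document}
\maketitle

\begin{abstract}
We study safe reinforcement learning with function approximation in a discounted Constrained Markov Decision Process (CMDP) with $m$ constraints. Primal-dual methods reduce this problem to unconstrained ones and return a random mixture of policies, whereas one would like to deploy a single policy without memory. We determine the cost of that last step when all unconstrained problems have already been solved. The agent is given the exact optimal action-value function for every weighting of the reward and the utilities, and these functions depend on the state only through known features. We prove that an optimal stationary policy that uses only the features always exists. Nevertheless, finding any nearly feasible and nearly optimal stationary policy takes $2^{\Omega(m)}$ samples from a generative model. This holds with two actions, $O(m)$ features, a constant Slater margin, and an effective horizon $H$ and inverse accuracy $1/\epsilon$ that are polynomial in $m$. The exponent is optimal up to a logarithmic factor. When the model is given explicitly, computing the feature-based policy is PPAD-complete. In contrast, if the policy may depend on time, then a forward primal-dual algorithm finds a Markov policy in $\tilde O(H^3/\epsilon^2)$ episodes, with logarithmic dependence on $m$.
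\end{abstract}

\section{Introduction}

In safe Reinforcement Learning (RL), an agent maximizes its expected reward while keeping several expected utilities above given thresholds. The usual model is the Constrained Markov Decision Process (CMDP)~\cite{altman}. The usual method attaches a multiplier to each constraint and alternates between an unconstrained RL step and an update of the multipliers. Its appeal is that progress on unconstrained RL, and on function approximation in particular, should carry over to safe RL.

Ding, Wei, Yang, Wang, and Jovanovi\'c~\cite{ding21} carried out this program for episodic CMDPs with linear transition kernels and one constraint, and they asked what can be done beyond linear models. Their guarantee concerns the average of the policies played, so every one of those policies may be unsafe. A single safe Markov policy does appear in their proof, namely the one induced by the averaged occupancy measure~\cite{derman,altman}. The algorithm never constructs it. Doing so would require ratios of visitation probabilities at individual states, which samples do not reveal in a large state space.

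This gap is common to the Lagrangian reductions of safe RL to unconstrained RL. They return a lottery that draws one policy at the start and keeps it, and the constraints hold only on average over the draw. To isolate the difficulty, we let the unconstrained part of the reduction succeed perfectly and ask:

\medskip
\noindent\textbf{If every unconstrained problem is solved exactly, can we efficiently find one safe policy without memory?}
\medskip

\noindent\textbf{Contribution.} The answer depends on whether the policy may use the time index. Suppose that the optimal action-value functions of all Lagrangians are known functions of known features.
\begin{itemize}
\item The features always suffice to represent an exactly optimal and feasible stationary policy (Theorem~\ref{thm.exist}).
\item Finding an approximate stationary solution takes $2^{\Omega(m)}$ samples, even with a generative model, unlimited computation, and no restriction on how the policy uses the state (Theorem~\ref{thm.lower}). This is our main result. On the same instances $2^{O(m\log m)}$ samples suffice (Theorem~\ref{thm.upper}).
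\item If the transition probabilities are given as a table, then computing the feature-based stationary policy is PPAD-complete (Theorem~\ref{thm.ppad}). This single-agent problem has no duality gap, yet it is as hard as computing a Nash equilibrium.
\item A time-dependent Markov policy can be found in polynomial time from a number of episodes that is logarithmic in $m$ (Theorem~\ref{thm.upper}).
\end{itemize}
Thus no reduction that extracts only optimal policies and optimal values from an unconstrained solver can produce stationary safe policies efficiently, however it chooses the multipliers or combines the answers. The lower bounds require a growing number of constraints and inverse-polynomial accuracy. They do not apply under stronger assumptions such as linear transition kernels.

\medskip
\noindent\textbf{Related Work.} Reductions that output mixtures include~\cite{le,miryoosefi,zahavy}. Paternain et al.~\cite{paternain} show that the duality gap is small if the policy class approximates every policy; Theorem~\ref{thm.exist} needs only the optimal values to be representable. Calvo-Fullana et al.~\cite{calvo} show that maximizing the Lagrangian at a fixed multiplier need not give a feasible policy, and they add the multipliers to the state. Theorem~\ref{thm.lower} shows that adding something to the state can save exponentially many samples.

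Efroni et al.~\cite{efroni} point out that the usual primal-dual guarantees let violations cancel across episodes. Guarantees for individual iterates are obtained in~\cite{ding23,muller,montenegro,lu,tran}. They rely on tabular or structured models, on approximating the values of the current policy, or on gradient domination. For linear CMDPs with one constraint, the works~\cite{ghosh,kitamura,zhou} search over the scalar multiplier of a softmax policy. Our results show that such guarantees cannot be extended to stationary policies and many constraints under realizability of optimal values alone.

Our hard instances use the $Q^\star$-irrelevant aggregations of~\cite{li}, for which unconstrained episodic RL is sample efficient~\cite{du}. In known exponential lower bounds under realizability~\cite{weisz}, the difficulty is to identify $Q^\star$. Here $Q^\star$ is given. Optimizing deterministic policies in CMDPs~\cite{feinberg} or memoryless policies under partial observation~\cite{vlassis} is NP-hard, but in those problems the restricted class may contain no good policy. The closest parallel is in Markov games, where stationary coarse correlated equilibria are PPAD-hard and nonstationary ones are tractable~\cite{dgz,jms}.

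We reduce from the fixed-point problems of Rubinstein~\cite{rubinstein}, which builds on~\cite{hpv,babichenko}, and of Deligkas et al.~\cite{pure}. Our basic gadget was suggested by the impossibility theorem for path-independent choice of Kalai and Megiddo~\cite{kalai}. Nested fixed-point instances also appear in~\cite{gao}. Hiding a latent state behind many observations is a standard device~\cite{kal}.

\section{Problem Setup}

We consider a CMDP with a finite state space $\calS$, a finite action space $\calA$ with $|\calA|\ge2$, a transition kernel $\mathbb P$, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$. The effective horizon is $H:=1/(1-\gamma)$. The signals $c=(c_0,\ldots,c_m)$: $\calS\times\calA\to[0,1]^{m+1}$ consist of a reward $c_0$ and $m\ge1$ utilities. A general policy may use the whole history. A \emph{Markov} policy uses only the time and the current state, and a \emph{stationary} policy uses only the current state. The value vector of a policy is
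\[
V^\pi\;=\;(1-\gamma)\,\E_\pi\Big[\sum_{t\ge0}\gamma^t c(x_t,a_t)\Big]\in[0,1]^{m+1}.
\]

\noindent\textbf{Learning Performance.} Given thresholds $b_1,\ldots,b_m\in[0,1]$, the problem is
\begin{equation}\label{eq.cmdp}
\maximize_\pi\; V_0^\pi\quad\text{subject to}\quad V_i^\pi\ge b_i,\quad i=1,\ldots,m.
\end{equation}
We assume that it is feasible and write $b_0$ for its optimal value over general policies. A policy is an \emph{$\epsilon$-solution} if $V_i^\pi\ge b_i-\epsilon$ for all $i=0,\ldots,m$. The problem has Slater margin $s$ if some policy satisfies $V_i^\pi\ge b_i+s$ for all $i\ge1$.

Let $\Delta$ be the probability simplex in $\mathbb R^{m+1}$. Up to scale and an additive constant, every Lagrangian of~\eqref{eq.cmdp} is an unconstrained problem with reward $\ip\lambda c$ for some $\lambda\in\Delta$. Its optimal action-value function is the unique solution of
\begin{equation}\label{eq.bellman}
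Q_\lambda(x,a)\;=\;(1-\gamma)\ip{\lambda}{c(x,a)}+\gamma\,\E_{x'\sim\mathbb P(\cdot|x,a)}\max_{a'}Q_\lambda(x',a').
\end{equation}
We write $\Gamma_\lambda(x,a):=\max_{a'}Q_\lambda(x,a')-Q_\lambda(x,a)$ for the gap, and $\mu_\lambda$ for the greedy policy with ties broken in a fixed order. The dual function satisfies $\calD(\lambda):=\max_\pi\ip\lambda{V^\pi}\ge\ip\lambda b$, where $b=(b_0,\ldots,b_m)$.

\medskip
\noindent\textbf{Function Approximation.} We assume that the features can express the optimal values.

\begin{assumption}[Realizable Lagrangians]\label{as.real}
There is a feature map $\phi$ on $\calS$ such that, for every $\lambda\in\Delta$, we have $Q_\lambda(x,a)=q_\lambda(\phi(x),a)$ for some function $q_\lambda$.
\end{assumption}

This covers linear realizability, with $\phi(x)$ the list of feature vectors of the actions at $x$. In our lower bounds $\phi$ takes $O(m)$ values, so both $Q_\lambda$ and $\max_aQ_\lambda$ are linear in $O(m)$ indicator features. A \emph{feature policy} is a stationary policy that depends on $x$ only through $\phi(x)$.

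The agent knows $\gamma$, $c$, $b_1,\ldots,b_m$, and $\phi$, and it can evaluate every $q_\lambda$ exactly. It does not know $\mathbb P$. Our upper bounds use only \emph{episodes}, which start from $\rho$ and stop after each step with probability $1-\gamma$. The signal vector at the last step of an episode is an unbiased estimate of $V^\pi$. Our lower bound allows a \emph{generative model}, which samples from $\rho$ or from $\mathbb P(\cdot|x,a)$ at any requested pair.

The occupancy-measure construction generally does not give a feature policy, because states with equal features can be visited in different proportions. A fixed-point argument does give one. For $\epsilon>0$, define the smoothed greedy policy
\begin{equation}\label{eq.soft}
\pi_\lambda(a|x)\;\propto\;\Big[\frac{\epsilon}{2H}-\Gamma_\lambda(x,a)\Big]_+ .
\end{equation}

\begin{theorem}[Existence]\label{thm.exist}
For every $\epsilon>0$, some $\pi_\lambda$ is an $\epsilon/2$-solution. Under Assumption~\ref{as.real}, some feature policy solves~\eqref{eq.cmdp} exactly.
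\end{theorem}

The proof, in Appendix~\ref{ap.prelim}, applies Brouwer's theorem to the dual update. Our lower bounds show that this use of Brouwer's theorem cannot be replaced by an efficient construction.

\section{Proposed Algorithm}

Algorithm~\ref{alg.fpd} builds a time-dependent Markov policy one step at a time, in the manner of forward training for imitation learning~\cite{ross}. It takes a target vector $v$ and tries to attain it in every coordinate.

\begin{algorithm}[H]
\caption{Forward Primal-Dual (FPD)}\label{alg.fpd}
\begin{algorithmic}[1]
\State \textbf{Input}: target $v\in[0,1]^{m+1}$, integers $T$ and $K$.
\For{time $t=0,\ldots,T-1$}
\State Let $\lambda^1\in\Delta$ be uniform.
\For{episode $k=1,\ldots,K$}
\State Follow $\pi_0,\ldots,\pi_{t-1}$ and then $\mu_{\lambda^k}$. Let $\hat V^k$ be the last signal vector.
\State Set $\lambda_i^{k+1}\propto\lambda_i^k\exp\big(-\sqrt{\log(m+1)/K}\,(\hat V_i^k-v_i)\big)$.
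\EndFor
\State Freeze $\pi_t(\cdot|x)\leftarrow\frac1K\sum_{k=1}^K\mu_{\lambda^k}(\cdot|x)$.
\EndFor
\State \textbf{Return}: $\pi_0,\ldots,\pi_{T-1}$, followed by a fixed action.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Primal-Dual Loop.} Lines 3--6 are the standard reduction, applied to the problem that remains after the frozen steps. They produce $K$ continuations whose uniform mixture nearly attains $v$.

\medskip
\noindent\textbf{Freezing.} Averaging policies state by state does not average their values, because they visit different states. At time $t$, however, all $K$ continuations see the same state distribution. Line~7 therefore reproduces the mixture exactly for one more step, and the target remains nearly attainable. The algorithm discards the later decisions and solves for them again. This uses the time index: a stationary policy cannot keep its early decisions while revising its later ones.

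\section{Sample Complexity Analysis}

We first give upper bounds for both kinds of policies; see Appendix~\ref{ap.upper} for the proof.

\begin{theorem}[Upper Bounds]\label{thm.upper}
Let Assumption~\ref{as.real} hold and fix $\epsilon,p\in(0,1/2]$. Each of the following succeeds with probability at least $1-p$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg.fpd}, with bisection on the reward target, returns a Markov $\epsilon$-solution that depends only on the time and the features. With $T=\lceil H\log(8/\epsilon)\rceil$, it runs in polynomial time and uses $O\big(T^3\epsilon^{-2}\log(1/\epsilon)\log((m+1)T/p)\big)$ episodes.
\item[(b)] A search over the policies~\eqref{eq.soft} returns a stationary $\epsilon$-solution after $(|\calA|H/\epsilon)^{O(m)}\log(1/p)$ episodes.
\end{enumerate}
\end{theorem}

Our main theorem shows that the exponential cost in part (b) is necessary.

\begin{theorem}[Exponential Lower Bound]\label{thm.lower}
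There are absolute constants $c_\star,C>0$ such that, for every sufficiently large $m$, there are $\epsilon\ge m^{-C}$ and a family of CMDPs with $m$ constraints that has the following properties.
\begin{enumerate}
\item[(a)] Its members differ only in $\mathbb P$. They have two actions, Slater margin $1/2$, and $H,\log|\calS|\le m^C$. They satisfy Assumption~\ref{as.real} with the same map $\phi$, which takes at most $3m$ values, and with the same functions $q_\lambda$.
\item[(b)] Suppose that a randomized algorithm draws at most $2^{c_\star m}$ samples from a generative model and proposes at most $2^{c_\star m}$ stationary policies. Then on some member of the family, with probability at least $1/3$, none of its proposals is an $\epsilon$-solution.
\end{enumerate}
\end{theorem}

The proposals may be arbitrary functions of the state. The algorithm may know everything that is common to the family. This includes the dual function, the optimal value, and three deterministic feature policies whose uniform mixture solves~\eqref{eq.cmdp} exactly. So a mixture needs no samples, a time-dependent Markov policy needs polynomially many, and a stationary policy needs exponentially many.

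The theorem also separates the criteria of~\cite{ding21}, in which errors cancel across episodes, from criteria in which they do not.

\begin{cor}[Price of Forbidding Cancellation]\label{cor.online}
On the family of Theorem~\ref{thm.lower}, there is a fixed sequence of stationary policies with $\sum_{k\le K}(b_0-V_0^{\pi^k})=0$ and $\max_{i\ge1}\sum_{k\le K}(b_i-V_i^{\pi^k})\le1$ for all $K$. On the other hand, fix $K\le2^{c_\star m}/(24H)$ and any agent that plays a stationary policy $\pi^k$ in each episode. On some member of the family, with probability at least $1/4$,
\[
\sum_{k=1}^K\max_{0\le i\le m}\big[b_i-V_i^{\pi^k}\big]_+\;\ge\;\epsilon K .
\]
\end{cor}

\subsection{Proof Outline of Theorem~\ref{thm.lower}}

We turn a continuous map $G$: $[0,1]^n\to[0,1]^n$ into a CMDP with $O(n)$ constraints. Every stationary approximate solution reveals an approximate fixed point of $G$, although the functions $q_\lambda$ do not depend on $G$. The complete proof is in Appendix~\ref{ap.lower}.

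\medskip
\noindent\textbf{Three Equivalent Menus.} A gadget lets the agent select one of three outcomes by two binary decisions. The decisions can be arranged in three menus, $\mA$, $\mB$, and $\mC$. Every menu offers every outcome, so an unconstrained optimizer is indifferent among them. The environment can therefore choose menus by any rule without changing any $Q_\lambda$. The constraints ask for each outcome one third of the time. Because the menus share their second decisions, a feature policy can achieve this on any two menus but not on all three.

\medskip
\noindent\textbf{Reading the Policy.} A feature policy behaves in the same way at all times. The environment can thus estimate it during an initial phase of negligible discounted weight, evaluate $G$ on the estimates, and choose the later menus accordingly. A large random set of state names hides this computation. It also forces an arbitrary learned stationary policy to behave like a feature policy.

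\medskip
\noindent\textbf{Two Nested Fixed Points.} Since the agent can serve two menus at once, it may make a gadget insensitive to the environment. We use $G$ twice to overcome this. First, $G$ decides between $\mB$ and $\mC$. Unless the policy already encodes a fixed point, the chosen menu then differs noticeably from $\mA$ on a constant fraction of the gadgets. On those gadgets the agent must bias its behavior in menu $\mA$ to compensate, and the size of the bias reveals how often the other menu is shown. In effect, the policy has to repeat a real number selected by the environment.

Second, the environment decodes these repeated numbers into a point $z$ using an erasure code, and it selects the numbers that encode $G(z)$. A policy that satisfies the constraints must then have $z\approx G(z)$.

\section{Further Results on Tabular Case}

Suppose now that $\mathbb P$ is given as a table. A policy that treats each state separately can be found by linear programming. Function approximation asks for a policy of the features, which exists by Theorem~\ref{thm.exist}.

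We define the search problem \textsc{Safe-Policy} as follows. The input is a feasible CMDP with rational entries, a table for $\phi$, and a rational $\epsilon>0$. The output is either a feature policy that is an $\epsilon$-solution, or a weight $\lambda$ at which Assumption~\ref{as.real} fails. The second option makes the problem total.

\begin{theorem}[Computational Complexity]\label{thm.ppad}
\textsc{Safe-Policy} is PPAD-complete. It remains PPAD-hard on instances that satisfy Assumption~\ref{as.real}, have two actions and Slater margin $1/2$, and have $H$ and $1/\epsilon$ polynomial in $m$.
\end{theorem}

The case of a single constraint gives no warning of these difficulties. There the optimal values alone determine a solution.

\begin{prop}[One Constraint]\label{prop.one}
Let $m=1$ and let Assumption~\ref{as.real} hold. A feature policy that solves~\eqref{eq.cmdp} exactly can be constructed from $b_1$ and the functions $q_\lambda$ and $\calD$, with no samples and no other knowledge of $\mathbb P$.
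\end{prop}

Both results are proved in Appendix~\ref{ap.tabular}.

\section{Concluding Remarks}

We have shown that solving all Lagrangians of a CMDP guarantees that a safe stationary policy is representable, but leaves a general fixed-point problem in finding it. The cost is exponential in the number of constraints, and it disappears when the policy may depend on time. Efficient methods for stationary policies must therefore use more than optimal values, for example the values of the current policy or the structure of the transition kernel. We have not optimized the polynomial bounds on $H$ and $1/\epsilon$. It remains open whether the lower bound holds with two actions at constant accuracy.

\begin{thebibliography}{99}\small
\bibitem{altman} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem{babichenko} Y. Babichenko. Query complexity of approximate Nash equilibria. \emph{J. ACM}, 2016.
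\bibitem{calvo} M. Calvo-Fullana, S. Paternain, L. Chamon, and A. Ribeiro. State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards. \emph{IEEE Trans. Automat. Control}, 2024.
\bibitem{dgz} C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. \emph{COLT}, 2023.
\bibitem{pure} A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. \emph{FOCS}, 2022.
\bibitem{derman} C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. \emph{Ann. Math. Statist.}, 1966.
\bibitem{ding23} D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. \emph{NeurIPS}, 2023.
\bibitem{ding21} D. Ding, X. Wei, Z. Yang, Z. Wang, and M. R. Jovanovi\'c. Provably efficient safe exploration via primal-dual policy optimization. \emph{AISTATS}, 2021.
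\bibitem{du} S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}, 2021.
\bibitem{efroni} Y. Efroni, S. Mannor, and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
\bibitem{ey} K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM J. Comput.}, 2010.
\bibitem{feinberg} E. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. \emph{Math. Oper. Res.}, 2000.
\bibitem{fickus} M. Fickus and D. Mixon. Numerically erasure-robust frames. \emph{Linear Algebra Appl.}, 2012.
\bibitem{gao} R. Gao, M. Roghani, A. Rubinstein, and A. Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. \emph{FOCS}, 2024.
\bibitem{ghosh} A. Ghosh, X. Zhou, and N. Shroff. Towards achieving sub-linear regret and hard constraint violation in model-free RL. \emph{AISTATS}, 2024.
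\bibitem{gul} F. Gul and W. Pesendorfer. Temptation and self-control. \emph{Econometrica}, 2001.
\bibitem{hpv} M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 1989.
\bibitem{jms} Y. Jin, V. Muthukumar, and A. Sidford. The complexity of infinite-horizon general-sum stochastic games. \emph{ITCS}, 2023.
\bibitem{kakade} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{kalai} E. Kalai and N. Megiddo. Path independent choices. \emph{Econometrica}, 1980.
\bibitem{kitamura} T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. \emph{NeurIPS}, 2025.
\bibitem{kal} A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.
\bibitem{le} H. Le, C. Voloshin, and Y. Yue. Batch policy learning under constraints. \emph{ICML}, 2019.
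\bibitem{li} L. Li, T. Walsh, and M. Littman. Towards a unified theory of state abstraction for MDPs. \emph{ISAIM}, 2006.
\bibitem{lu} M. Lu, M. Q. Lin, M. Chen, and S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.
\bibitem{miryoosefi} S. Miryoosefi, K. Brantley, H. Daum\'e III, M. Dud\'ik, and R. Schapire. Reinforcement learning with convex constraints. \emph{NeurIPS}, 2019.
\bibitem{montenegro} A. Montenegro, M. Mussi, M. Papini, and A. M. Metelli. Last-iterate global convergence of policy gradients for constrained reinforcement learning. \emph{NeurIPS}, 2024.
\bibitem{muller} A. M\"uller, P. Alatur, V. Cevher, G. Ramponi, and N. He. Truly no-regret learning in constrained MDPs. \emph{ICML}, 2024.
\bibitem{paternain} S. Paternain, L. Chamon, M. Calvo-Fullana, and A. Ribeiro. Constrained reinforcement learning has zero duality gap. \emph{NeurIPS}, 2019.
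\bibitem{ross} S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. \emph{AISTATS}, 2010.
\bibitem{rubinstein} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. \emph{FOCS}, 2016.
\bibitem{tran} N. P. Tran et al. Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv:2609.32933, 2026.
\bibitem{vlassis} N. Vlassis, M. Littman, and D. Barber. On the computational complexity of stochastic controller optimization in POMDPs. \emph{ACM Trans. Comput. Theory}, 2012.
\bibitem{weisz} G. Weisz, P. Amortila, and C. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem{zahavy} T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. \emph{NeurIPS}, 2021.
\bibitem{zhou} Z. Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.
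\end{thebibliography}

\appendix

\section{Preliminaries}\label{ap.prelim}

We use two forms of the performance difference lemma~\cite{kakade}. Telescoping~\eqref{eq.bellman} along a trajectory gives, for every policy $\pi$,
\begin{equation}\label{eq.pdl}
\calD(\lambda)-\ip\lambda{V^\pi}\;=\;\E_\pi\sum_{t\ge0}\gamma^t\,\Gamma_\lambda(x_t,a_t).
\end{equation}
For stationary $\pi$ and $\pi'$, the same argument with the action values of $\pi'$, which lie in $[0,1]$, gives
\begin{equation}\label{eq.lip}
\|V^\pi-V^{\pi'}\|_\infty\;\le\;H\max_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1 .
\end{equation}
Define the dual update $\Phi(\lambda):=\mathrm{Proj}_\Delta\big(\lambda-(V^{\pi_\lambda}-b)\big)$, where the projection is Euclidean.

\begin{lemma}[Dual Update]\label{lem.dual}
For all $\lambda,\lambda'\in\Delta$ and $i=0,\ldots,m$,
\[
\|V^{\pi_\lambda}-V^{\pi_{\lambda'}}\|_\infty\le\frac{8|\calA|H^2}{\epsilon}\|\lambda-\lambda'\|_1
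\quad\text{and}\quad
V_i^{\pi_\lambda}\ge b_i-\frac\epsilon2-2\sqrt{m+1}\,\|\Phi(\lambda)-\lambda\|_2 .
\]
\end{lemma}
\begin{proof}
We have $|Q_\lambda-Q_{\lambda'}|\le\|\lambda-\lambda'\|_1$, so each weight in~\eqref{eq.soft} changes by at most $2\|\lambda-\lambda'\|_1$. At each state the weights sum to at least $\epsilon/(2H)$. Hence the normalized weights change by at most $8|\calA|H\|\lambda-\lambda'\|_1/\epsilon$ in $\ell_1$, and~\eqref{eq.lip} gives the first claim.

Let $w=V^{\pi_\lambda}-b$ and $\lambda^+=\Phi(\lambda)$. The policy $\pi_\lambda$ uses only actions with gap below $\epsilon/(2H)$. By~\eqref{eq.pdl} and $\calD(\lambda)\ge\ip\lambda b$, we get $\ip\lambda w\ge-\epsilon/2$. Optimality of the projection, tested at the $i$th vertex $\mathbf e_i$ of $\Delta$, gives
\[
w_i\;\ge\;\ip{\lambda^+}{w}+\ip{\lambda-\lambda^+}{\mathbf e_i-\lambda^+}\;\ge\;\ip\lambda w-\big(\sqrt{m+1}+\sqrt2\big)\|\lambda^+-\lambda\|_2.\qedhere
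\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.exist}]
By Lemma~\ref{lem.dual}, $\Phi$ is continuous, so it has a fixed point $\lambda$, and $\pi_\lambda$ is then an $\epsilon/2$-solution. Under Assumption~\ref{as.real}, $\pi_\lambda$ is a feature policy. Feature policies form a compact set on which $V^\pi$ is continuous. A limit point as $\epsilon\to0$ is an exact solution.
\end{proof}

\section{Proof of Upper Bounds}\label{ap.upper}

\noindent\textbf{Part (a) of Theorem~\ref{thm.upper}.} Suppose first that some policy has $V^\pi\ge v$ coordinatewise. Let $V^{t,\lambda}$ be the value vector of following $\pi_0,\ldots,\pi_{t-1}$ and then $\mu_\lambda$, and put
\[
\delta_t\;:=\;\inf_{\lambda\in\Delta}\ip{\lambda}{V^{t,\lambda}-v}.
\]
Then $\delta_0\ge0$. Fix $t$ and let $\bar V=\frac1K\sum_kV^{t,\lambda^k}$. The regret bound of exponential weights for losses in $[-1,1]$ gives, for every $i$,
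\[
\frac1K\sum_{k=1}^K(\hat V_i^k-v_i)\;\ge\;\frac1K\sum_{k=1}^K\ip{\lambda^k}{\hat V^k-v}-2\sqrt{\frac{\log(m+1)}K}.
\]
The conditional mean of $\hat V^k$ is $V^{t,\lambda^k}$. We apply the Azuma--Hoeffding inequality to both averages, with $K$ a large enough multiple of $T^2\epsilon^{-2}\log((m+1)T/p')$. With probability $1-p'$, for all $t$ and $i$,
\begin{equation}\label{eq.stage}
\bar V_i-v_i\;\ge\;\delta_t-\epsilon/(8T).
\end{equation}

The vector $\bar V$ is the value of the policy that follows the frozen steps, draws $k$ uniformly at time $t$, and then follows $\mu_{\lambda^k}$. Under this policy, $(x_0,a_0,\ldots,x_t,a_t,x_{t+1})$ has the same law as under $\pi_0,\ldots,\pi_t$. From $x_{t+1}$ on, $\mu_\lambda$ is an optimal continuation for the weight $\lambda$. Hence $\ip\lambda{V^{t+1,\lambda}}\ge\ip\lambda{\bar V}$ for every $\lambda$, and~\eqref{eq.stage} yields $\delta_{t+1}\ge\delta_t-\epsilon/(8T)$. Thus $\delta_T\ge-\epsilon/8$. Decisions from time $T$ on change each value by at most $\gamma^T\le\epsilon/8$. Taking $\lambda=\mathbf e_i$ shows that the output satisfies $V_i\ge v_i-\epsilon/4$ for all $i$.

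To test a reward target $v_0$, run the algorithm with $v=(v_0,b_1,\ldots,b_m)$ and estimate the value vector of its output within $\epsilon/8$. Accept if every estimate is at least $v_i-3\epsilon/8$. Every $v_0\le b_0$ is accepted, and every accepted policy has $V_i\ge v_i-\epsilon/2$. Test $v_0=0$ and then bisect $[0,1]$, keeping an accepted lower end and an upper end that is at least $b_0$. When the interval has length at most $\epsilon/2$, the policy at its lower end is an $\epsilon$-solution. A union bound over the $O(\log(1/\epsilon))$ tests completes the proof.

\medskip
\noindent\textbf{Part (b) of Theorem~\ref{thm.upper}.} Take an $\ell_1$-net of $\Delta$ with mesh $\epsilon^2/(64|\calA|H^2)$ and $(|\calA|H/\epsilon)^{O(m)}$ points. By Theorem~\ref{thm.exist} and Lemma~\ref{lem.dual}, some point of the net gives a $5\epsilon/8$-solution. Estimate $V^{\pi_\lambda}$ within $\epsilon/8$ at every point of the net. Among the points whose estimated utilities are at least $b_i-3\epsilon/4$, return one with the largest estimated reward. It is a $7\epsilon/8$-solution.\qed

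\section{Proof of Lower Bound}\label{ap.lower}

Sections~\ref{ap.build} and~\ref{ap.echo} are shared with the proof of Theorem~\ref{thm.ppad}. Fix a constant $\epsilon_0\in(0,1)$ and integers $n$ and $J$, and let $N=Jn$. Let $G$: $[0,1]^n\to[0,1]^n$ be $N$-Lipschitz in the sup norm. Set
\[
\xi=N^{-5},\qquad L=N^{11},\qquad H=12N^{18},\qquad\epsilon_\star=\frac{\xi}{18N},\qquad\kappa=\frac{\gamma^2}{1+\gamma}\in[0.4,0.5].
\]
Throughout, $n$ is sufficiently large, constants in $O(\cdot)$ depend only on $\epsilon_0$, $\|\cdot\|$ is the sup norm, and $\clip$ is projection onto $[0,1]$.

\subsection{Construction of the CMDP $\calM_G$}\label{ap.build}

There are $N$ gadgets $k=(j,i)\in[J]\times[n]$, each with outcomes $0,1,2$. Each pair $(k,l)$ of a gadget and an outcome has its own utility, with threshold $\kappa/(3N)$.

At the initial state all signals are zero. Action $2$ leads to an absorbing state with reward $0$ and all utilities equal to $1$. Action $1$ starts an infinite sequence of rounds $s=0,1,\ldots$, where round $s$ occupies times $2s+1$ and $2s+2$. In each round a gadget is drawn uniformly, independently of the past, and is presented in one of the menus $\mA,\mB,\mC$. The round proceeds as follows.
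\begin{center}
\begin{tabular}{ccc}
\toprule
First step & Action 1 & Action 2\\
\midrule
$\mA$ & go to $\mO_1$ & go to $\mO_2$\\
$\mB$ & go to $\mO_1$ & go to $\mF_2$\\
$\mC$ & go to $\mF_1$ & go to $\mO_2$\\
\bottomrule
\end{tabular}
\qquad
\begin{tabular}{ccc}
\toprule
Second step & Action 1 & Action 2\\
\midrule
$\mO_l$ (optional) & outcome $l$ & outcome $0$\\
$\mF_l$ (forced) & outcome $l$ & outcome $l$\\
\bottomrule
\end{tabular}
\end{center}
When the second step of gadget $k$ yields outcome $l$, the reward and the utility $(k,l)$ equal $1$. All other signals in the round are zero.

A \emph{referee} with finite memory determines the menu from its memory and the drawn gadget. A state consists of the gadget, one of the seven labels above, and the referee's memory. The map $\phi$ discards the memory. Counting the initial and absorbing states, it takes $7N+2$ values.

\begin{lemma}[Optimal Values Do Not Depend on the Referee]\label{lem.real}
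For every referee, Assumption~\ref{as.real} holds with the same functions $q_\lambda$. The problem has Slater margin $1/2$ and $b_0=\kappa$. It is solved by the uniform mixture of three fixed deterministic feature policies.
\end{lemma}
\begin{proof}
Let $w_{k,l}=(1-\gamma)(\lambda_0+\lambda_{k,l})$, and let $W$ solve $W=\gamma\big(\frac1N\sum_k\max_lw_{k,l}+\gamma W\big)$. Give the value $w_{k,l}+\gamma W$ to each second-step action that yields outcome $l$ in gadget $k$. Give each first-step action $\gamma$ times the largest value at its successor. Every menu offers all three outcomes, so the largest value at any menu of gadget $k$ is $\gamma(\max_lw_{k,l}+\gamma W)$. The average of this quantity over $k$ is $W$, whichever menus the referee selects. These values therefore satisfy~\eqref{eq.bellman}, and they do not involve the memory. They also determine the values at the initial state.

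Moving to the absorbing state gives every utility the value $\gamma$, which exceeds its threshold by more than $1/2$. No policy has reward above $(1-\gamma)\sum_s\gamma^{2s+2}=\kappa$. For each $l$, a deterministic feature policy always selects outcome $l$. It has reward $\kappa$ and gives the value $\kappa/N$ to each utility $(k,l)$. The uniform mixture of these three policies meets every threshold.
\end{proof}

\noindent\textbf{Statistics of a Policy.} Fix a feature policy and a gadget $k$. Let $\alpha,\beta,\chi,s_1,s_2$ be the probabilities of action $1$ at $\mA,\mB,\mC,\mO_1,\mO_2$. The probabilities of outcomes $1$ and $2$ in the three menus are
\[
v_\mA^k=(\alpha s_1,\,(1-\alpha)s_2),\qquad v_\mB^k=(\beta s_1,\,1-\beta),\qquad v_\mC^k=(\chi,\,(1-\chi)s_2).
\]
Let $u=(1/3,1/3)$. For $k=(j,i)$, put $y_i^j:=\clip(10\alpha-9/2)$. This defines points $y^1,\ldots,y^J\in[0,1]^n$.

\begin{lemma}[Three Menus]\label{lem.menu}
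Let $\zeta=1/100$ and suppose that $\|v_\mA^k-u\|\le\zeta$. If $\|v_\mB^k-u\|\le\zeta$, then $y_i^j=1$. If $\|v_\mC^k-u\|\le\zeta$, then $y_i^j=0$.
\end{lemma}
\begin{proof}
The hypothesis on $\mA$ gives $s_1,s_2\ge1/4$. In the first case $|\alpha-\beta|s_1\le2\zeta$ and $|\beta-2/3|\le\zeta$, so $\alpha\ge2/3-9\zeta>0.55$. In the second case $|\alpha-\chi|s_2\le2\zeta$ and $|\chi-1/3|\le\zeta$, so $\alpha\le1/3+9\zeta<0.45$.
\end{proof}

For $k=(j,i)$ we further define
\begin{equation}\label{eq.stats}
\omega_k=\clip\Big(\frac12+\frac{G_i(y^j)-y_i^j}{2\epsilon_0}\Big),\qquad
e_k=\omega_kv_\mB^k+(1-\omega_k)v_\mC^k-v_\mA^k,\qquad
f_k=N(v_\mA^k-u).
\end{equation}
We call $k$ \emph{live} if $|G_i(y^j)-y_i^j|\ge\epsilon_0$.

\medskip
\noindent\textbf{The Referee.} At the start, the referee draws a uniformly random gadget, called its \emph{focus}. It then performs at most $N$ readings, one after another. To \emph{read} gadget $k$, it presents each of the three menus $L$ times during the next $3L$ appearances of $k$, and presents $\mA$ for the other gadgets. It records seven empirical frequencies, which estimate $\alpha$ and the coordinates of $v_\mA^k,v_\mB^k,v_\mC^k$. Hats denote quantities computed from these estimates.

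The referee declares $k$ \emph{usable} if $\|\hat e_k\|\ge1/400$. In that case it computes the \emph{echo}
\[
\hat h_k\;:=\;\clip\big(-\ip{\hat f_k}{\hat e_k}/\|\hat e_k\|_2^2\big).
\]
If its focus is $k$, it computes $\hat\omega_k$ and a \emph{message} $\hat\eta_k\in[0,1]$. The list of readings and the rule for the message are specified in each application. Finally, it draws $\mA$, $\mB$, or $\mC$ once, with probabilities
\[
1-\hat\eta_k,\qquad\hat\eta_k\hat\omega_k,\qquad\hat\eta_k(1-\hat\omega_k).
\]
From then on, it presents that menu for its focus and $\mA$ for every other gadget. At unreachable states the memory may be updated arbitrarily.

We call the readings \emph{accurate} if every recorded frequency is within $\xi$ of its mean. By Hoeffding's inequality, this fails with probability at most $14Ne^{-2L\xi^2}\le\xi$ for each focus. Since $G$ is $N$-Lipschitz, accurate readings satisfy
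\begin{equation}\label{eq.acc}
|\hat\omega_k-\omega_k|+\|\hat e_k-e_k\|+\|\hat f_k-f_k\|\;=\;O(N\xi).
\end{equation}
Everything that we prove for accurate readings also holds when the exact probabilities are used in place of the frequencies.

\subsection{A Safe Policy Repeats the Message}\label{ap.echo}

Let $\bar\eta_k$ be the expectation of $\hat\eta_k$, given that the rounds are started and that the focus is $k$.

\begin{lemma}[Echo]\label{lem.echo}
Let a feature policy be an $\epsilon_\star$-solution of $\calM_G$. For any accurate readings,
\begin{enumerate}
\item[(a)] every live gadget that is examined is declared usable;
\item[(b)] every gadget declared usable satisfies $|\hat h_k-\bar\eta_k|=O(N\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on starting the rounds. Let $\nu_k$ be the distribution on $\{0,1,2\}$ of the outcome of gadget $k$ under its final menu, averaged over that menu. Since the focus is $k$ with probability $1/N$,
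\begin{equation}\label{eq.final}
\big(\nu_k(1),\nu_k(2)\big)\;=\;v_\mA^k+\frac1N\,\E\Big[\hat\eta_k\big(\hat\omega_kv_\mB^k+(1-\hat\omega_k)v_\mC^k-v_\mA^k\big)\,\Big|\,\text{focus }k\Big].
\end{equation}
The number $\ell$ of rounds spent on readings satisfies $\E\ell\le3LN^2$. The menu that gadget $k$ would receive in round $s$ is determined before the gadget is drawn, and it is the final menu unless $\ell>s$. So round $s$ yields $(k,l)$ with probability at most $(\nu_k(l)+\Pr(\ell>s))/N$. Round $s$ has discounted weight $\kappa(1-\gamma^2)\gamma^{2s}$. The conditional value of utility $(k,l)$ is therefore at most
\[
\frac\kappa N\Big(\nu_k(l)+\frac{2\E\ell}{H}\Big)\;\le\;\frac\kappa N\Big(\nu_k(l)+\frac\xi2\Big).
\]

The reward of the policy is at least $\kappa-\epsilon_\star$, so it enters the absorbing state with probability at most $\epsilon_\star/\kappa\le2.5\epsilon_\star$. The constraint for $(k,l)$ thus implies
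\[
\frac{\kappa}{3N}-\epsilon_\star\;\le\;\frac\kappa N\Big(\nu_k(l)+\frac\xi2\Big)+2.5\,\epsilon_\star .
\]
As $3.5N\epsilon_\star/\kappa\le\xi/2$, we obtain $\nu_k(l)\ge1/3-\xi$ for all three $l$, and hence $|\nu_k(l)-1/3|\le2\xi$. We subtract $u$ from~\eqref{eq.final} and multiply by $N$. By~\eqref{eq.acc}, replacing $\hat\omega_k$ with $\omega_k$ changes the expectation by $O(N\xi)$. Therefore,
\begin{equation}\label{eq.balance}
\|f_k+\bar\eta_ke_k\|\;=\;O(N\xi)\qquad\text{for every }k.
\end{equation}

Equations~\eqref{eq.acc} and~\eqref{eq.balance} give $\|\hat f_k+\bar\eta_k\hat e_k\|=O(N\xi)$. For a usable gadget, $\|\hat e_k\|_2\ge1/400$. Since $\bar\eta_k\in[0,1]$, part (b) follows.

For part (a), equation~\eqref{eq.balance} and $\|e_k\|\le1$ give $\|v_\mA^k-u\|\le2/N\le1/200$. Let $k=(j,i)$ be live and suppose that $\|e_k\|<1/200$. If $G_i(y^j)\ge y_i^j+\epsilon_0$, then $\omega_k=1$ and $\|v_\mB^k-u\|\le1/100$. Lemma~\ref{lem.menu} gives $y_i^j=1$, which contradicts $G_i\le1$. If $G_i(y^j)\le y_i^j-\epsilon_0$, then $\omega_k=0$ and $\|v_\mC^k-u\|\le1/100$. This gives $y_i^j=0$, which contradicts $G_i\ge0$. Hence $\|e_k\|\ge1/200$, and $\|\hat e_k\|\ge1/400$ by~\eqref{eq.acc}.
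\end{proof}

\subsection{From a Safe Policy to a Fixed Point}\label{ap.code}

Let $\epsilon_1$ and $\Lambda$ be the constants of Lemma~\ref{lem.query} in Appendix~\ref{ap.support}. Call $z$ a \emph{solution of $G$} if $\|G(z)-z\|_2\le\epsilon_1\sqrt n$. Set
\[
\epsilon_0=\epsilon_1/2,\qquad\delta=\epsilon_0^2,\qquad J=\lceil4/\delta\rceil .
\]
Thus $N=O(n)$. Let $G$ be $\Lambda$-Lipschitz in the Euclidean norm. Its Lipschitz constant in the sup norm is at most $\Lambda\sqrt n\le N$. Let $U\in[0,1]^{N\times n}$ be the matrix of Lemma~\ref{lem.code}, with rows indexed by the gadgets.

Whatever its focus, the referee reads all $N$ gadgets in a fixed order and stores the frequencies. It then computes, with a fixed rule for ties and for the case of no usable gadget,
\[
\hat z\in\operatorname*{argmin}_{z\in[0,1]^n}\;\max_{k\text{ usable}}\Big|\frac{(Uz)_k}{n}-\hat h_k\Big|,
\qquad
\hat\eta_k=\frac{(U\,G(\hat z))_k}{n}.
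\]
For a feature policy, let $z^\star$ be the value of $\hat z$ computed from its exact probabilities.

\begin{lemma}[Decoding]\label{lem.decode}
If a feature policy is an $\epsilon_\star$-solution of $\calM_G$, then one of $y^1,\ldots,y^J,z^\star$ is a solution of $G$.
\end{lemma}
\begin{proof}
Suppose that no $y^j$ is a solution. Then $\sum_i(G_i(y^j)-y_i^j)^2>4\epsilon_0^2n$ for each $j$. Each term is at most $1$, and it is below $\epsilon_0^2$ unless $(j,i)$ is live. So at least $\delta N$ gadgets are live.

The law of $\hat z$ does not depend on the focus. Put $\bar z=\E\,G(\hat z)\in[0,1]^n$. By linearity, $\bar\eta_k=(U\bar z)_k/n$ for every $k$.

Consider accurate readings. By Lemma~\ref{lem.echo}(b), the objective that defines $\hat z$ is $O(N\xi)$ at $\bar z$, and hence also at $\hat z$. Thus $|(U(\hat z-\bar z))_k|=O(nN\xi)$ for every usable $k$. By Lemma~\ref{lem.echo}(a), there are at least $\delta N$ such $k$. Lemma~\ref{lem.code} now gives $\|\hat z-\bar z\|=O(N^3\xi)$. The same bound holds for $\|z^\star-\bar z\|$.

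The readings are accurate with probability at least $1-\xi$, so
\[
\|G(\bar z)-\bar z\|\;\le\;\E\|G(\bar z)-G(\hat z)\|\;\le\;N\cdot O(N^3\xi)+\xi\;=\;O(1/N).
\]
Finally, $\|G(z^\star)-z^\star\|\le\|G(\bar z)-\bar z\|+(N+1)\|z^\star-\bar z\|=O(1/N)$, which is below $\epsilon_1$ for large $n$.
\end{proof}

We let the state space $\Sigma$ of $\calM_G$ contain all configurations of the memory. It does not depend on $G$ and has size $2^{O(N\log N)}$. Any transition can be sampled with at most $J+1$ evaluations of $G$, at the points $\hat y^1,\ldots,\hat y^J,\hat z$. Likewise, $J+1$ evaluations suffice to compute and check the candidates in Lemma~\ref{lem.decode}.

\subsection{Proof of Theorem~\ref{thm.lower}}

Given $m$, let $n=\lfloor m/(3J)\rfloor$ and duplicate constraints until there are $m$ of them. Let $\epsilon=\epsilon_\star/2$ and $R=2^{c_\star m}$. It remains to pass from feature policies to arbitrary stationary policies.

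\medskip
\noindent\textbf{Hiding the Memory.} For each feature value $o$, let $\Sigma_o=\phi^{-1}(o)$ and create $M|\Sigma_o|$ \emph{names} with feature $o$. The integer $M$ is chosen below. The new state space $\calS$ is the set of all names. Let $\Psi$: $\Sigma\times[M]\to\calS$ be a bijection that preserves features.

The CMDP $\calM_{G,\Psi}$ runs $\calM_G$. Whenever $\calM_G$ enters a state $\sigma$, it draws a fresh uniform index $r\in[M]$ and displays the state $\Psi(\sigma,r)$. Our family consists of all $\calM_{G,\Psi}$. Lemma~\ref{lem.real} holds for its members with the same proof.

A stationary policy $\pi$ on $\calS$ has the same value vector as the stationary policy
\[
\pi^\Psi(a|\sigma)\;=\;\frac1M\sum_{r=1}^M\pi\big(a\,|\,\Psi(\sigma,r)\big)
\]
has in $\calM_G$, because the indices are fresh at each step. Let $\bar\pi(a|o)$ be the average of $\pi(a|\cdot)$ over all names with feature $o$. This is a feature policy, and it can be computed without knowing $\Psi$.

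Suppose that an algorithm with at most $R$ samples and $R$ proposals succeeds with probability above $2/3$ on every member. Fix $G$ and draw $\Psi$ uniformly. We reveal the entries of $\Psi$ only when the interaction needs them, so at most $2R$ entries are revealed.

\medskip
\noindent\textbf{Proposals Behave like Feature Policies.} Condition on the interaction, the revealed entries, and the proposals. The remaining entries of $\Psi$ form uniformly random bijections within the feature classes. Fix a proposal $\pi$ and a state $\sigma\in\Sigma_o$. The unrevealed names of $\sigma$ are a sample without replacement, of size at least $M-2R$, from the unrevealed names with feature $o$. The sample mean of $\pi(1|\cdot)$ has variance at most $1/(M-2R)$. Including the revealed names changes the sample mean and the population mean by at most $2R/M$ each.

Let $\theta=\epsilon/(2H)$ and assume that $4R/M\le\theta/2$. By Chebyshev's inequality and a union bound, we have $|\pi^\Psi(1|\sigma)-\bar\pi(1|\phi(\sigma))|\le\theta$ for all proposals and all $\sigma$, except with probability at most
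\begin{equation}\label{eq.fail}
\frac{4R|\Sigma|}{\theta^2(M-2R)}.
\end{equation}
On this event, \eqref{eq.lip} shows that $\bar\pi$ is an $\epsilon_\star$-solution of $\calM_G$ whenever $\pi$ is an $\epsilon$-solution of $\calM_{G,\Psi}$. We can choose $M=2^{O(m\log m)}$ so that $4R/M\le\theta/2$ and~\eqref{eq.fail} is at most $1/6$. This choice also completes part (a) of the theorem.

\medskip
\noindent\textbf{The Reduction.} Given query access to $G$, draw $\Psi$ and run the algorithm on a simulation of $\calM_{G,\Psi}$. For each proposal $\pi$, compute $\bar\pi$ and check the candidates of Lemma~\ref{lem.decode}. This finds a solution of $G$ with probability at least $2/3-1/6=1/2$, using at most $2(J+1)R$ evaluations. Since $J$ is a constant and $n=\Omega(m)$, this contradicts Lemma~\ref{lem.query} if $c_\star$ is small enough.\qed

\begin{proof}[Proof of Corollary~\ref{cor.online}]
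For the first claim, cycle through the three policies of Lemma~\ref{lem.real}. For the second, $K$ episodes use at most $2HK$ samples in expectation. By Markov's inequality, they use more than $2^{c_\star m}$ samples with probability at most $1/12$. Stop the agent if it exceeds this budget, and regard the policies that it played as proposals. By Theorem~\ref{thm.lower}, on some member none of $\pi^1,\ldots,\pi^K$ is an $\epsilon$-solution with probability at least $1/3-1/12$.
\end{proof}

\section{Further Results on Tabular Case}\label{ap.tabular}

\subsection{Proof of Theorem~\ref{thm.ppad}}

\noindent\textbf{Membership.} The number $b_0$ and, for rational $\lambda$, the table $Q_\lambda$ can be computed by linear programming. The vector $V^{\pi_\lambda}$ is obtained from a linear system. So $\Phi$ is computable in polynomial time. By Lemma~\ref{lem.dual}, it has a Lipschitz constant of polynomial bit length. Finding $\lambda$ with $\|\Phi(\lambda)-\lambda\|_\infty\le\epsilon/(4(m+1))$ is therefore in PPAD, by Lemma~\ref{lem.ey}. For this $\lambda$, Lemma~\ref{lem.dual} shows that $\pi_\lambda$ is an $\epsilon$-solution. If $Q_\lambda$ depends only on the features, we output $\pi_\lambda$. Otherwise we output $\lambda$.

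\medskip
\noindent\textbf{Hardness.} We need a referee with polynomially many configurations. Let $G$ be an instance of the problem in Lemma~\ref{lem.local}; by taking disjoint copies, we may assume that $n$ is large. Use the construction of Section~\ref{ap.build} with $\epsilon_0=1/3$ and $J=n$.

To \emph{examine} a gadget $(j,i)$, the referee reads it and the at most two gadgets $(j,i')$ for which $G_i$ depends on coordinate $i'$. This suffices to estimate the quantities~\eqref{eq.stats}. To \emph{decode} an index $j$, it examines $(j,1),\ldots,(j,n)$ in turn. It lets $\hat z_j$ be the echo of the first usable gadget, or $0$ if there is none. With focus $(j,i)$, it decodes the at most two indices on which $G_j$ depends and sets
\[
\hat\eta_{(j,i)}\;=\;G_j(\hat z).
\]
It then examines its focus to obtain $\hat\omega_{(j,i)}$. This takes at most $6n+3\le N$ readings.

At any time the memory holds a constant number of indices, counters, frequencies, and echoes. Each echo is determined by a gadget and a constant number of frequencies. So there are polynomially many configurations, and the rational transition table can be written in polynomial time. By Lemma~\ref{lem.real}, Assumption~\ref{as.real} holds, so the answer to \textsc{Safe-Policy} with $\epsilon=\epsilon_\star$ must be a feature policy.

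From this policy, compute $y^1,\ldots,y^n$ and the point $z^\star$ obtained by decoding every index with exact probabilities. If some $y^j$ satisfies $\|G(y^j)-y^j\|\le1/3$, we are done. Otherwise, for each $j$ some gadget $(j,i)$ is live.

The law of $\hat\eta_{(j,i)}$ does not depend on $i$; call its mean $\bar z_j$. By Lemma~\ref{lem.echo}, accurate readings give $|\hat z_j-\bar z_j|=O(N\xi)$ for every decoded index $j$. In the same way, $\|z^\star-\bar z\|=O(N\xi)$. Since $G$ is $6$-Lipschitz,
\[
|G_j(\bar z)-\bar z_j|\;\le\;\E|G_j(\bar z)-G_j(\hat z)|\;=\;O(N\xi)\qquad\text{for every }j.
\]
Hence $\|G(z^\star)-z^\star\|=O(N\xi)\le1/3$. One of the $n+1$ candidates therefore solves the given instance.\qed

\subsection{Proof of Proposition~\ref{prop.one}}

The construction balances two gaps at every state. It is related to the differences of support functions in~\cite{gul}.

The attainable value vectors form a polygon~\cite{altman}, whose Pareto frontier is determined by $\calD$. Let $v$ be the value vector of an optimal solution of~\eqref{eq.cmdp} with the largest utility. It is Pareto optimal in the polygon, so $\ip{\lambda^\star}{v}=\calD(\lambda^\star)$ for some $\lambda^\star$ with positive entries. Let $\lambda^\pm=\lambda^\star\pm\tau(1,-1)$. Choose $\tau>0$ so small that $\lambda^\pm\in\Delta$ and every action greedy for $\lambda^\pm$ is greedy for $\lambda^\star$. Put $d_\pm=\calD(\lambda^\pm)-\ip{\lambda^\pm}v\ge0$.

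At each state, the function $d_-\Gamma_{\lambda^+}-d_+\Gamma_{\lambda^-}$ is nonpositive at the action of $\mu_{\lambda^+}$ and nonnegative at the action of $\mu_{\lambda^-}$. Let $\pi$ be a feature policy that mixes these two actions so that the function has mean zero. Put $d'_\pm=\calD(\lambda^\pm)-\ip{\lambda^\pm}{V^\pi}\ge0$.

By~\eqref{eq.pdl}, we have $d_-d'_+=d_+d'_-$. Since $\pi$ is greedy for $\lambda^\star$, we also have $d'_++d'_-=d_++d_-$. These two equations imply $d'_\pm=d_\pm$. The weights $\lambda^+$ and $\lambda^-$ are linearly independent, so $V^\pi=v$.\qed

\section{Supporting Lemmas}\label{ap.support}

We use three known results on fixed points. In the first, the particular success probability is immaterial, because an answer can be checked with one evaluation.

\begin{lemma}[Query Complexity of Euclidean Brouwer~{\cite[Section~4]{rubinstein}}]\label{lem.query}
There are constants $\epsilon_1\in(0,1)$ and $\Lambda,c_1>0$ such that the following holds for all large $n$. Suppose that a randomized algorithm, for every $G$: $[0,1]^n\to[0,1]^n$ that is $\Lambda$-Lipschitz in the Euclidean norm, finds $z$ with $\|G(z)-z\|_2\le\epsilon_1\sqrt n$ with probability at least $1/2$. Then it makes at least $2^{c_1n}$ evaluations of $G$ in the worst case.
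\end{lemma}

\begin{lemma}[Membership in PPAD~{\cite[Proposition~2.2]{ey}}]\label{lem.ey}
Consider a class of self-maps $F$ of explicitly given rational polytopes. Suppose that they are computable in polynomial time and have Lipschitz constants of polynomial bit length. Given $F$ and a rational $\eta>0$, the problem of finding $z$ with $\|F(z)-z\|_\infty\le\eta$ is in PPAD.
\end{lemma}

\begin{lemma}[Local Fixed Points, from~\cite{pure}]\label{lem.local}
It is PPAD-hard to find $z$ with $\|G(z)-z\|_\infty\le1/3$ for an explicit $G$: $[0,1]^n\to[0,1]^n$ that is $6$-Lipschitz in the sup norm and whose coordinates are piecewise linear functions of at most two variables.
\end{lemma}
\begin{proof}
The PPAD-complete problem \textsc{Pure-Circuit}~\cite{pure} asks for labels in $\{0,1,\bot\}$ on the nodes of a circuit in which each node is the output of exactly one gate. A NOR gate must output $1$ if both inputs are $0$, and must output $0$ if either input is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.

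For a NOR gate with inputs $i,i'$, let the output coordinate of $G$ be $\clip(2-3\max(z_i,z_{i'}))$. For a PURIFY gate with input $i$, let the output coordinates be $\clip(6z_i-2)$ and $\clip(6z_i-3)$; at least one of these lies in $\{0,1\}$. Label node $i$ by $0$ if $z_i\le1/3$, by $1$ if $z_i\ge2/3$, and by $\bot$ otherwise. If $\|G(z)-z\|_\infty\le1/3$, then each node with $G_i(z)\in\{0,1\}$ receives the label $G_i(z)$. Hence every gate is satisfied.
\end{proof}

The last lemma is a routine construction of an erasure-robust frame; compare~\cite{fickus}.

\begin{lemma}[Real Erasure Code]\label{lem.code}
Fix $\delta\in(0,1]$. For all large $N$ and all $1\le n\le\delta N/4$, there is $U\in[0,1]^{N\times n}$ such that, for every $w\ne0$, fewer than $\delta N$ entries of $Uw$ have absolute value at most $\|w\|_\infty/N$.
\end{lemma}
\begin{proof}
Draw the entries of $U$ independently and uniformly from $[0,1]$. Suppose that some $w$ with $\|w\|_\infty=1$ violates the claim, and round its coordinates to the nearest multiples of $1/(nN)$. The result $w'$ has $\|w'\|_\infty=1$, and at least $\delta N$ entries of $Uw'$ have absolute value at most $2/N$. There are at most $(3N^2)^n$ possible $w'$. For each of them, the entries of $Uw'$ are independent and have densities bounded by $1$. The probability of a violation is thus at most $(3N^2)^{\delta N/4}\,2^N(4/N)^{\delta N}$, which is below $1$ for large $N$.
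\end{proof}

\end{document}
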